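\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newtheorem{theo}{Theorem}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{lemm}[theo]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hd}{\mathsf{d}}
\newcommand{\lsim}{\lessapprox}
\newcommand{\BV}{\mathcal{P}_{\mathrm{BV}}}
\newcommand{\Sm}{\mathcal{P}_{\beta}}
\newcommand{\Gau}{\mathcal{P}_{\mathrm{Gau}}}
\newcommand{\pen}{\operatorname{pen}}

\title{Empirical Bayes with Unknown Prior and Unknown Noise\\ in Location--Scale Models with Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nonparametric empirical Bayes methods learn the prior from data, but usually take the noise distribution as given. We show that covariates can make this knowledge unnecessary, even with one measurement per unit. In our location--scale model, standardized effects and errors are independent of each other and of the covariates, and have unknown sub-exponential distributions. The noise-to-signal ratio varies with the covariates and is spread roughly uniformly over an interval of length $\Delta$. For known location and scale functions and $n\Delta^2\ge1$, we determine up to logarithmic factors the minimax regret against the Bayes rule that knows both distributions. It is $1/(\Delta\sqrt n)$ for noise densities of bounded variation. If the noise has a regular score and the data distribution has no gaps, it is $1/(n\Delta^2)+n^{-2\beta/(2\beta+1)}$ for noise of integer smoothness $\beta$, and $1/(n\Delta^2)$ for noise with a Gaussian component. One estimator attains all three rates, and a convex program attains the last. The main tool is a regret--Hellinger inequality in which the fitted noise distribution may differ from the true one. We also bound the cost of misspecification and of estimating the location and scale functions by black-box regression.
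\end{abstract}

\section{Introduction}

An analyst with thousands of noisy estimates, say of the effects of online experiments or of the quality of schools, can improve on them by learning how the underlying effects are distributed \citep{robbins}. The usual route is to separate the distribution of the estimates into an unknown prior and a known, typically Gaussian, noise distribution. In this paper we ask what is possible when neither is known.

To see what is at stake, suppose that a firm runs many experiments and finds a few unusually large estimates. If the effects are heavy-tailed and the errors are not, these are real discoveries and should hardly be shrunk. If the errors are heavy-tailed and the effects are not, they are accidents and should be shrunk almost entirely. The two explanations can produce the same histogram. They come apart, however, when the experiments differ in precision, because accidents grow with the standard error and discoveries do not.

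We formalize this with the model
\begin{equation}\label{eq:model}
\mu_i=m(X_i)+s(X_i)\,\xi_i,\qquad Z_i=\mu_i+\sigma(X_i)\,\eps_i,\qquad \xi_i\sim G,\quad \eps_i\sim H .
\end{equation}
The units are i.i.d., the variables $X_i,\xi_i,\eps_i$ are independent, and $G$ and $H$ are unknown centered distributions. We observe $(X_i,Z_i)$ and the noise scale $\sigma(X_i)$, and wish to estimate $\mu_i$. \citet{iw} study the case of Gaussian $G,H$ and constant $s,\sigma$, and propose linear shrinkage towards a black-box estimate of $m$. For non-Gaussian errors with unequal variances, they show under weak assumptions that their method comes within $O(n^{-1/2})$ of the best rule in their linear family. They suggest non-Gaussian priors and covariate-dependent prior scales as next steps. Our benchmark is the full Bayes rule $\E[\mu_i\mid X_i,Z_i]$ of an oracle who knows both $G$ and $H$.

Write $\tau=\sigma(X)/s(X)$ for the noise-to-signal ratio. The standardized residual is
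\begin{equation}\label{eq:reduced}
Y=\{Z-m(X)\}/s(X)=\xi+\tau\eps .
\end{equation}
Let $F(\tau,\cdot)$ and $f(\tau,\cdot)$ be its conditional distribution function and density. Differentiating $F$ in $\tau$ gives, for smooth densities,
\begin{equation}\label{eq:tweedie}
t^*(\tau,y):=\E[\xi\mid\tau,Y=y]=y+\tau\,\frac{\partial_\tau F(\tau,y)}{f(\tau,y)} .
\end{equation}
For standard normal errors, $\partial_\tau F=\tau\partial_y f$, and this is Tweedie's formula \citep{efron}. In general, the right-hand side involves only the law of the data. Variation in $\tau$ can therefore stand in for the likelihood. It may come from unequal standard errors, or from covariates that predict the spread of the effects.

Our main contribution is to determine the statistical cost of this substitution. Assume sub-exponential tails and a roughly uniform distribution of $\tau$ on an interval of length $\Delta$. First, we find the minimax regret up to logarithmic factors for three classes of noise distributions, with $m$ and $s$ known (Theorem~\ref{th:minimax}). For fixed $\Delta$, bounded variation of the noise density already yields regret of order $n^{-1/2}$. For bounded priors and errors that happen to be Gaussian, the regret is of order $1/n$, so not knowing the likelihood costs at most logarithmic factors. Second, we construct one estimator that adapts to all three classes (Theorem~\ref{th:adaptive}). For regular models whose noise has a Gaussian component, a convex program suffices, and the rest of the noise may even depend on the effect (Theorem~\ref{th:convex}). Finally, we allow misspecification and black-box estimates of $m$ and $s$ (Section~\ref{sec:robust}).

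With a known Gaussian likelihood, nearly parametric regret is well understood \citep{jz,pw,cw}, and \citet{chen} treats location--scale priors as in~\eqref{eq:model}. Existing ways of relaxing the likelihood include approximate normality \citep{cdi}, restriction to rules linear in $Z_i$ \citep{iw,gikl}, and replicated measurements of each unit \citep{cc,aurora}. We use none of these.

Equation~\eqref{eq:reduced} is a random coefficient regression \citep{bh}, and neither identification nor formula~\eqref{eq:tweedie} is new. \citet{msw} use heteroskedasticity to deconvolve with an unknown error density. Formula~\eqref{eq:tweedie} is a case of the quantile derivative identity of \citet{hm}. In the work closest to ours, \citet{gaillac} uses it as a Tweedie-type formula for posterior means of random coefficients and estimates it under smoothness conditions. Recovering the joint law of random coefficients from a bounded regressor is severely ill-posed \citep{gg}. What we add is that the Bayes rule is stable: in regular models, its regret is bounded by a squared Hellinger distance, up to logarithms and a factor $\Delta^{-2}$, despite the derivative in~\eqref{eq:tweedie}. To our knowledge, this inequality, its multiscale form and the resulting minimax rates are new.

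\section{Minimax rates for empirical Bayes with unknown noise}\label{sec:minimax}

Until Section~\ref{sec:robust} we take $m$ and $s$ as known, so that we observe $n\ge3$ i.i.d.\ pairs $(\tau_i,Y_i)$ from~\eqref{eq:reduced}. Let $P$ be the law of $(\xi,\eps)$. The regret of a denoiser $t$ on a fresh unit, and the minimax regret over a class $\mathcal P$, are
\[
L(t;P)=\E(t(\tau,Y)-\xi)^2-\E(t^*(\tau,Y)-\xi)^2=\E(t-t^*)^2,\qquad
\mathfrak M_n(\mathcal P)=\inf_{\hat t}\sup_{P\in\mathcal P}\E L(\hat t;P).
\]
If $s$ is bounded above and below, the regret of $m+s\,t$ for estimating $\mu$ is of the same order.

Fix $K\ge1$. The following design condition is assumed throughout.
\begin{itemize}
\item[(D)] $\tau$ has a density $p$ on $I=[1,1+\Delta]$, where $0<\Delta\le1$ and $1/K\le\Delta\,p(\tau)\le K$.
\end{itemize}
The left endpoint is a normalization, since a constant factor can be absorbed into $\eps$. Next come conditions on $P$. In them $h$ is the density of $\eps$. Some results allow $\xi$ and $\eps$ to be dependent; then $h$ is the conditional density given $\xi$, and the conditions must hold for every value of $\xi$.
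\begin{itemize}
\item[(T)] \emph{Tails:} $\E\xi=\E\eps=0$, $\E e^{|\xi|/K}\le2$ and $\E e^{|\eps|/K}\le2$.
\item[(V)] \emph{Bounded variation:} the function $h$ has total variation at most $K$.
\item[(R)] \emph{Regularity:} $h$ is positive and locally absolutely continuous, with $|h'(u)|\le K(1+|u|)h(u)$. Moreover, the data have no gaps: $\min(F,1-F)\le Kf$ on $I\times\RR$.
\end{itemize}
Condition (V) covers every unimodal density bounded by $K/2$. For large enough $K$, condition (R) holds when $G$ and $H$ are Gaussian. It also holds for any bounded prior if $\eps$ is the sum of a normal, logistic or Laplace variable and an independent bounded variable. Indeed, $f$ is then a mixture of bounded shifts of a density without gaps, so the inequality holds componentwise in the tails, and $f$ is bounded below elsewhere.

Let $\BV$ consist of the product laws $G\otimes H$ satisfying (T) and (V). For an integer $\beta\ge1$, let $\Sm$ consist of the laws in $\BV$ that satisfy (R) and $|h^{(j)}|\le Kh$ for $1\le j\le\beta$, with weak derivatives. Let $\Gau$ consist of the laws in $\BV$ that satisfy (R) and have $\eps=U+W/K$, with $W$ standard normal and independent of $U$.

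Constants $c,C$ depend only on $K$ and $\beta$. We write $a\lsim b$ for $a\le C(\log n)^Cb$.

\begin{theo}\label{th:minimax}
Assume (D), and let $K$ exceed a constant that depends only on $\beta$. If $n\Delta^2\ge1$, then $c\,\psi_n(\mathcal P)\le\mathfrak M_n(\mathcal P)\lsim\psi_n(\mathcal P)$, where
\[
\psi_n(\BV)=\frac1{\Delta\sqrt n},\qquad
\psi_n(\Sm)=\frac1{n\Delta^2}+n^{-\frac{2\beta}{2\beta+1}},\qquad
\psi_n(\Gau)=\frac1{n\Delta^2}.
\]
If $n\Delta^2\le1$, or if (D) is replaced by $\tau\equiv1$, all three minimax regrets are at least $c$. The lower bounds remain true if the analyst is told the variances of $\xi$ and $\eps$.
\end{theo}

Very little heteroskedasticity is thus needed: up to logarithms, the threshold for vanishing regret is $\Delta=n^{-1/2}$.

\paragraph{Lower bound} The terms involving $\Delta$ come from exchanging a summand of $\xi$ with a summand of $\eps$, which leaves the data distribution at $\tau=1$ unchanged. For $\BV$, we arrange that the exchange reverses the interpretation of the rare observations that fall in a gap between two clusters. The noise densities in this construction have uniformly bounded derivatives of each order, so smoothness alone cannot improve the rate. The term $n^{-2\beta/(2\beta+1)}$ would remain even if the true effects of the training units were revealed.

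\paragraph{Upper bound} We reduce denoising to density estimation. Put $\ell=\log n$ and $R=2K\ell$, and let $[\,\cdot\,]_R$ denote clipping to $[-R,R]$. Call a law $Q$ of $(\xi,\eps)$ \emph{tame} if
\[
\E_Q\exp\{(|\xi|+|\eps|)/(2K)\}\le n^3 .
\]
Every law satisfying (T) is tame. With $\gamma_r$ the $\mathcal N(0,r^2)$ density, define
\[
f_Q^r(\tau,y)=\E_Q[\gamma_r(y-\xi-\tau\eps)],\qquad q_Q^r(\tau,y)=\E_Q[\eps\,\gamma_r(y-\xi-\tau\eps)].
\]
Let $r_j=2^{-j}\ell^{-2}$, and let $J$ be the first index with $r_J\le1/n$. Given one fitted law $Q_j$ for each resolution $r_j$, we form the denoiser
\begin{equation}\label{eq:denoiser}
\hat t=\Big[y-\tau\,\frac{\hat q}{\hat f}\Big]_R,\qquad
\hat q=q_{Q_0}^{r_0}+\sum_{j=1}^J\big(q_{Q_j}^{r_j}-q_{Q_j}^{r_{j-1}}\big),\qquad \hat f=f_{Q_J}^{r_J}.
\end{equation}
Each fit contributes only the detail at its own resolution. Functions of $(\tau,y)$ are integrated against $p(\tau)\,d\tau\,dy$, and $\hd^2(f,g)=\int(\sqrt f-\sqrt g)^2$ denotes squared Hellinger distance.

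\begin{theo}\label{th:stability}
Assume (D). Let $P$ satisfy (T) and (V), and let $Q_0,\dots,Q_J$ be tame. None of these laws needs to be a product. Put
\[
D_j=\Big(1+\frac{r_j^2}{\Delta^2}\Big)\Big\{\hd^2\big(f_{Q_j}^{r_j},f_P^{r_j}\big)+\frac1n\Big\}.
\]
Then $L(\hat t;P)\lsim\sum_{j=0}^J\big(D_j+\sqrt{r_jD_j}\big)$. If $P$ also satisfies (R), then $L(\hat t;P)\lsim\sum_{j=0}^JD_j$.
\end{theo}

If all $Q_j$ equal $Q$, the sum in~\eqref{eq:denoiser} telescopes. Since smoothing reduces Hellinger distance, we obtain the following.

\begin{coro}\label{co:hellinger}
Assume (D), (T), (V) and (R), and let $r=r_J$. For every tame $Q$, the plug-in rule $t_Q=[y-\tau q_Q^r/f_Q^r]_R$ satisfies
\[
L(t_Q;P)\lsim\frac{\hd^2(f_Q^r,f_P^r)+1/n}{\Delta^2}.
\]
\end{coro}

This is a counterpart of the regret--Hellinger inequalities of \citet{jz} and \citet{cw} in which the two models need not share a likelihood. A tame fit that reproduces the law of the data gives a good denoiser, whether or not it recovers $G$ and $H$. Like \citet{cw}, we control a derivative by polynomial approximation. We do so in the variable $\tau$, separately at each resolution.

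\section{Feasible estimation via mixture likelihoods}\label{sec:feasible}

For $k\ge1$, let $\mathcal Q_k$ be the following finite set of laws of $(\xi,U+bW)$. The variables $\xi,U,W$ are independent and $W$ is standard normal. Each of $\xi$ and $U$ takes at most $k$ values in $[-R,R]$. These values, their probabilities and $b\in[0,1]$ are multiples of $n^{-3}$. All such laws are tame. Set $\pen(Q)=k+\log|\mathcal Q_k|$ for the least $k$ with $Q\in\mathcal Q_k$. Our estimator has three steps.
\begin{enumerate}
\item For $j=0,\dots,J$, add independent $\mathcal N(0,r_j^2)$ noise to each $Y_i$, obtaining $Y_{ij}$.
\item Let $\hat Q_j$ maximize $\Lambda_j(Q)-2\pen(Q)$ over $\bigcup_k\mathcal Q_k$, where
\[
\Lambda_j(Q)=\sum_{i:\,|Y_{ij}|\le n}\log\big\{f_Q^{r_j}(\tau_i,Y_{ij})+n^{-2}\big\}.
\]
\item Return the denoiser~\eqref{eq:denoiser} with $Q_j=\hat Q_j$.
\end{enumerate}
Apart from the data, the only input is $K$. The performance of the estimator depends on how well Gaussian mixtures approximate the noise, as measured by
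\[
A_n(H)=\inf_{1/n\le b\le1}\Big\{\inf_{H'}\hd^2(H,H'*\gamma_b)+\frac1{nb}\Big\}.
\]

\begin{theo}\label{th:adaptive}
Assume (D) and $P\in\BV$. The estimator above satisfies $\E L(\hat t;P)\lsim1/(\Delta\sqrt n)$. If $P$ also satisfies (R), then
\[
\E L(\hat t;P)\lsim\frac1{n\Delta^2}+A_n(H).
\]
Moreover, $A_n(H)\le Cn^{-2\beta/(2\beta+1)}$ on $\Sm$, and $A_n(H)\le C/n$ on $\Gau$.
\end{theo}

This gives the upper bounds in Theorem~\ref{th:minimax}. Although $f$ is a function of two variables, the rates are one-dimensional. The reason is that independence of $\xi$ and $\eps$ leaves only about $1/r$ parameters at resolution $r$.

Step 2 is not convex, and we do not claim that it runs in polynomial time. For noise with a Gaussian component there is a convex alternative. Consider the laws $Q$ of $(\xi,U+W/K)$ in which $(\xi,U)$ has an arbitrary joint distribution on $(n^{-1}\mathbb Z)^2\cap[-R,R]^2$, independent of $W$. Then $\Lambda_J$ is a concave function of polynomially many weights. Let $\hat Q$ maximize it to within an additive error of one.

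\begin{theo}\label{th:convex}
Assume (D), (T), (V) and (R). Suppose that $\eps=U+W/K$, with $W$ standard normal and independent of $(\xi,U)$; the variables $\xi$ and $U$ may be dependent. Then $\E L(t_{\hat Q};P)\lsim1/(n\Delta^2)$.
\end{theo}

\section{Robustness to misspecification}\label{sec:robust}

Since~\eqref{eq:tweedie} involves a derivative, one might worry that small departures from the model have large consequences. The next result limits their effect. Let $\PP$ be the law of $(X,\xi,Y)$ under which $(\xi,\eps)\sim P$ is independent of $X$ and $Y=\xi+\tau(X)\eps$.

\begin{theo}\label{th:robust}
Assume (D). Suppose that the training units and the fresh unit are i.i.d.\ from a law $\PP^*$ of $(X,\xi,Y)$ with the same $X$-marginal as $\PP$, such that $\E^*e^{|\xi|/K}\le2$ and $\hd^2(\PP^*,\PP)\le\delta$. Put $\omega=(1/n+\delta)/\Delta^2$. Then the regret against the true Bayes rule satisfies
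\[
\E^*\big(\hat t(\tau,Y)-\E^*[\xi\mid X,Y]\big)^2\lsim
\begin{cases}
\sqrt\omega&\text{if }P\in\BV,\\
\omega+A_n(H)&\text{if }P\in\BV\text{ satisfies (R)}.
\end{cases}
\]
If $P$ is as in Theorem~\ref{th:convex}, the corresponding regret of $t_{\hat Q}$ is $\lsim\omega$.
\end{theo}

\paragraph{Black-box location and scale} In model~\eqref{eq:model}, $m(x)=\E[Z\mid X=x]$. If the noise variance is known, $s$ is determined up to a constant factor by $\operatorname{Var}(Z\mid X)$. Fit $\hat m$ and $\hat s$ by any method on one fold of the data. On a second fold of size $n$, compute $\hat t$ from the pairs
\[
\tau_i=\sigma(X_i)/\hat s(X_i),\qquad Y_i=\{Z_i-\hat m(X_i)\}/\hat s(X_i).
\]
For a unit outside both folds, report $\hat\mu=\hat m(X)+\hat s(X)\,\hat t(\tau,Y)$. Rotating three folds gives an estimate for every unit, in the manner of the cross-fitting of \citet{iw}.

\begin{coro}\label{co:blackbox}
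Assume model~\eqref{eq:model} with $P\in\BV$, and condition on the first fold. Suppose that $1/K\le\hat s\le K$ and that $\sigma(X)/\hat s(X)$ satisfies (D). Put $\mathcal E=\E(\hat m(X)-m(X))^2+\E(\hat s(X)-s(X))^2$. If $P$ satisfies (R), then
\[
\E(\hat\mu-\mu)^2-\E(\E[\mu\mid X,Z]-\mu)^2\lsim\frac{1/n+\mathcal E}{\Delta^2}+A_n(H).
\]
If instead $h$ has Fisher information at most $K$, the left-hand side is $\lsim(1/n+\mathcal E)^{1/2}/\Delta$.
\end{coro}

When $s$ is constant, it can be absorbed into $G$, and the corollary places no condition on the regression method. For fixed $\Delta$ and $P\in\Gau$, the regret is then at most the regression error plus $1/n$, up to logarithms. Thus the link between regret and regression error that \citet{iw} found in the Gaussian model persists when both distributions are unknown.

\section{Discussion}

Covariates can supply more than a target for shrinkage. When they change the balance between signal and noise, they also reveal the shape of the optimal shrinkage rule, and in regular models they do so at nearly the rate of density estimation.

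In exchange for knowledge of the likelihood, we assume that the shapes of the two distributions do not vary with the covariates. This is stronger than what linear shrinkage requires. For example, averages of unequal numbers of non-Gaussian measurements do not have a common shape, and are covered only to the extent allowed by Theorem~\ref{th:robust}. We have not optimized the logarithmic factors or evaluated the methods empirically. We leave open the rates for designs with finitely many values of $\tau$, and polynomial-time estimators attaining the rates for $\BV$ and $\Sm$.

\appendix

\section{Proofs for Section~\ref{sec:minimax}}

\subsection{Preliminaries}

We use the standard facts that $\hd^2(f,g)\le\|f-g\|_1$, that Markov kernels reduce $\hd$, and that shifting a density with Fisher information $\mathcal I$ by $a$ gives $\hd^2\le\mathcal Ia^2/4$. Also, for probability densities $f,g$ and $0\le\phi\le M$,
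\begin{equation}\label{eq:transfer}
\textstyle\int\phi g\le2\int\phi f+2M\,\hd^2(f,g).
\end{equation}
The Hermite representation of Gaussian derivatives gives $\|\gamma_r^{(k)}\|_1\le\sqrt{k!}\,r^{-k}$. Under a tame law, $S=|\xi|+|\eps|$ satisfies
\begin{equation}\label{eq:tame}
\Pr\{S>2K(3\ell+x)\}\le e^{-x},\qquad(\E S^k)^{1/k}\le2K(3\ell+k).
\end{equation}
Differentiation under the expectation gives the smoothed form of~\eqref{eq:tweedie}:
\begin{equation}\label{eq:cont}
\partial_\tau f_Q^r=-\partial_yq_Q^r .
\end{equation}

For $u\in\RR$ and $w\ge0$, let $\rho(u,w)=u^2/(w+|u|)$, with $\rho(0,0)=0$. For functions of $(\tau,y)$, let $\Psi(u;w)=\int\rho(u,w)$. The function $\rho$ increases in $|u|$, decreases in $w$, and is at most $|u|$. It is the perspective of the convex function $x^2/(1+|x|)$, so it is jointly convex and homogeneous. For any positive measure and any $a,a'\ge1$, we therefore have
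\begin{equation}\label{eq:rho}
\textstyle\rho(\int u,\int w)\le\int\rho(u,w),\qquad\rho(au,w/a')\le a^2a'\rho(u,w).
\end{equation}
In particular $\rho(\sum_{j=1}^Nu_j,w)\le N\sum_j\rho(u_j,w)$. Since $f+|g-f|\ge(\sqrt f+\sqrt g)^2/4$,
\begin{equation}\label{eq:psihell}
\Psi(g-f;f)\le4\,\hd^2(f,g).
\end{equation}
Solving a quadratic gives $|u|\le\rho+\sqrt{\rho w}$. Hence, for any set $E$,
\begin{equation}\label{eq:l1}
\textstyle\int_E|u|\le\Psi(u;w)+\{\Psi(u;w)\int_Ew\}^{1/2}.
\end{equation}
This lets us change weights. If $B\ge1$ and $\|(w-Bw')_+\|_1\le a$, then
\begin{equation}\label{eq:change}
\Psi(u;w')\le(2B+1)\Psi(u;w)+\sqrt{2a\,\Psi(u;w)}.
\end{equation}
To see this, apply~\eqref{eq:l1} on $E=\{w>2Bw'\}$, where $\int_Ew\le2a$, and apply~\eqref{eq:rho} off $E$.

\subsection{Differentiation at one resolution}

Let $\lambda_r(x)=e^{-|x|/r}/(2r)$, and define the weight
\[
w_r(\tau,y)=\E_P\big[\lambda_r(y-\xi-\tau\eps)\,\mathbf 1\{|\eps|\le R\}\big].
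\]
Its logarithm is $1/r$-Lipschitz in $y$ and $R/r$-Lipschitz in $\tau$.

\begin{lemm}\label{le:scale}
Assume (D) and (T). Let $Q$ be tame, $1/(2n)\le r\le1$ and $u=f_Q^r-f_P^r$. Then
\[
\Psi(r\,\partial_\tau u;w_r)\lsim(1+r^2/\Delta^2)\{\hd^2(f_Q^r,f_P^r)+1/n\}.
\]
\end{lemm}

\begin{proof}
Let $k=\lceil\ell\rceil+1\le3\ell$. By~\eqref{eq:tame}, for every $\tau$,
\[
\int|\partial_\tau^ku(\tau,y)|\,dy\le2(12K\ell/r)^k\sqrt{k!}.
\]
Put $\kappa_0=r/(12eK\ell)$. Partition $I$ into equal intervals whose length $\kappa$ satisfies $\min(\Delta,\kappa_0/2)\le\kappa\le\kappa_0$. Fix one of them, $I'$, and write $\langle\cdot\rangle$ for the Lebesgue average over $\tau\in I'$. Let $T_y$ be the Taylor polynomial of degree $k-1$ of $u(\cdot,y)$ at the left endpoint. On $I'$, both $|u-T_y|$ and $\kappa|\partial_\tau u-T_y'|$ are at most
\[
\zeta(y)=\frac{\kappa^k}{(k-2)!}\big\langle|\partial_\tau^ku(\cdot,y)|\big\rangle,\qquad\text{and}\qquad
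\int\zeta(y)\,dy\le\frac{2e^{-k}\sqrt{k!}}{(k-2)!}\le\frac Cn.
\]
Markov's inequality for polynomials states that $\kappa\max_{I'}|T_y'|\le2k^2\max_{I'}|T_y|$. It implies that $|T_y|$ is at least half its maximum on an interval of length $\kappa/(4k^2)$. Hence $\max_{I'}|T_y|\le8k^2\langle|T_y|\rangle$, and
\[
\kappa\max_{I'}|\partial_\tau u(\cdot,y)|\le Ck^4\big\{\langle|u(\cdot,y)|\rangle+\zeta(y)\big\}.
\]
Since $R\kappa/r\le1$, the weight $w_r(\cdot,y)$ varies by a factor of at most $e$ on $I'$. By~\eqref{eq:rho}, for $\tau\in I'$,
\[
\rho(\kappa\,\partial_\tau u,w_r)\le Ck^8\big\{\rho(\langle|u|\rangle,\langle w_r\rangle)+\zeta(y)\big\}\le Ck^8\big\{\langle\rho(u,w_r)\rangle+\zeta(y)\big\}.
\]
Integrate, use (D), and sum over the intervals. This gives $\Psi(\kappa\,\partial_\tau u;w_r)\lsim\Psi(u;w_r)+1/n$.

Next, $\gamma_r\le2\lambda_r$, so $\|(f_P^r-2w_r)_+\|_1\le\Pr(|\eps|>R)\le2n^{-2}$. By~\eqref{eq:change} and~\eqref{eq:psihell}, $\Psi(u;w_r)\le C\{\hd^2(f_Q^r,f_P^r)+n^{-2}\}$. The lemma now follows from~\eqref{eq:rho}, because $1\le(r/\kappa)^2\lsim1+r^2/\Delta^2$.
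\end{proof}

\subsection{Proof of Theorem~\ref{th:stability}}

Let $\theta=\E[\eps\mid\tau,Y=y]$ and $q=\theta f$, so that $t^*=y-\tau q/f$. Let $v_j=q_{Q_j}^{r_j}-q_P^{r_j}$. By~\eqref{eq:cont} and Lemma~\ref{le:scale},
\begin{equation}\label{eq:vj}
\Psi(r_j\,\partial_yv_j;w_{r_j})\lsim D_j .
\end{equation}
Write $\bar D_j=D_j$ if (R) is assumed, and $\bar D_j=D_j+\sqrt{r_jD_j}$ otherwise.

\emph{Step 1: from $w_r$ to $f$.} Under (V), the variation of $f(\tau,\cdot)$ is at most $K$. Since $w_r\le\lambda_r*f$, this gives $\|(w_r-f)_+\|_1\le Kr$.

Under (R), let $r\le\ell^{-2}$, and split the expectation defining $w_r$ according to whether $|y-\xi-\tau\eps|>r\ell$. The part on which this holds has total mass at most $e^{-\ell}=1/n$. On the other part, $u_0=(y-\xi)/\tau$ is within $1/\ell$ of $\eps$, and $|\eps|\le R$. There $h(\eps)\le e^{K(2+R)/\ell}h(u_0)\le Ch(u_0)$, so this part of $w_r$ is at most $Cf$. Thus $\|(w_r-Cf)_+\|_1\le1/n$.

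In both cases, \eqref{eq:change} and $D_j\ge1/n$ show that for any function $g$,
\begin{equation}\label{eq:step1}
\Psi(g;w_{r_j})\lsim D_j\quad\Longrightarrow\quad\Psi(g;f)\lsim\bar D_j .
\end{equation}

\emph{Step 2: the detail terms.} Since $r_{j-1}=2r_j$,
\[
\hat q-q_P^{r_J}=v_0+\sum_{j=1}^Jg_j,\qquad g_j=v_j-\gamma_{\sqrt3r_j}*v_j .
\]
Fix $j\ge1$ and write $r=r_j$. Integration by parts gives $g_j=k_r*\partial_yv_j$, where $k_r(x)=\mathbf 1\{x\ge0\}-\Phi(x/(\sqrt3r))$. We have $|k_r|\le3r\gamma_{\sqrt3r}$. The Lipschitz bound on $\log w_r$ gives $\gamma_{\sqrt3r}*w_r\le9w_r$. Hence, by~\eqref{eq:rho},
\[
\rho(g_j,w_r)\le81\,\gamma_{\sqrt3r}*\rho(r\,\partial_yv_j,w_r).
\]
Integrating and using~\eqref{eq:vj} and~\eqref{eq:step1}, we get $\Psi(g_j;f)\lsim\bar D_j$.

\emph{Step 3: the coarsest term.} As $1/r_0=\ell^2$, \eqref{eq:vj} gives $\Psi(\partial_yv_0;w_{r_0})\lsim D_0$. By~\eqref{eq:tame} and Cauchy--Schwarz, the integral of $|v_0|$ over $|y|>30K\ell$ is $\lsim1/n$. Also $v_0\to0$ as $y\to\pm\infty$, so $|v_0(\tau,y)|\le\int|\partial_yv_0(\tau,y')|\,dy'$. Using~\eqref{eq:l1},
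\[
\Psi(v_0;f)\le\|v_0\|_1\lsim\|\partial_yv_0\|_1+1/n\lsim D_0+\sqrt{D_0}\lsim D_0+\sqrt{r_0D_0}.
\]
Under (R), write $v_0$ instead as the integral of $\pm\partial_yv_0$ over whichever of $(-\infty,y)$ and $(y,\infty)$ has less $f$-mass. By~\eqref{eq:rho} and the absence of gaps, at every $(\tau,y)$,
\[
\rho(v_0,f)\le K\rho\big(v_0,\min(F,1-F)\big)\le K\int\rho(\partial_yv_0,f)(\tau,y')\,dy'.
\]
Integrating over $\tau$ and $|y|\le30K\ell$ and using~\eqref{eq:step1}, we obtain $\Psi(v_0;f)\lsim\bar D_0$ in this case too.

\emph{Step 4: removing the smoothing.} By (V), $\|f_P^{r_J}-f\|_1\le K/n$. The function $uh(u)\mathbf 1\{|u|\le R\}$ has variation at most $2RK+1$, and $\E[|\eps|\mathbf 1\{|\eps|>R\}]\le C/n$. Hence $\|q_P^{r_J}-q\|_1\lsim1/n$. Put $N=|\hat q-q|+R|\hat f-f|$. Steps 2 and 3, \eqref{eq:psihell} and $J\le C\ell$ give $\Psi(N;f)\lsim\sum_j\bar D_j$.

\emph{Step 5: the regret.} By (T) and Jensen's inequality, the event $\max(|\theta|,|t^*|)>R$ has probability at most $4n^{-2}$. By Cauchy--Schwarz it contributes $\lsim1/n$ to the regret. Outside this event we claim that
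\[
|\hat t-t^*|\le\min(2R,\,4N/f).
\]
The first bound is due to clipping. If $\hat f\ge f/2$, the second follows from $\tau\le2$ and $\hat q/\hat f-\theta=\{\hat q-q-\theta(\hat f-f)\}/\hat f$. If $\hat f<f/2$, then $4N/f\ge2R$, so the second bound follows from the first. Consequently $(\hat t-t^*)^2f\le CR^2\rho(N,f)$ outside the event. Integration completes the proof. \qed

\subsection{Lower bounds in Theorem~\ref{th:minimax}}

We use the methods of Le Cam and Assouad \citep[Chapter 2]{tsy}. Suppose that two laws in $\mathcal P$ have data densities $f_0,f_1$ and Bayes rules $t_0,t_1$. If $\hd^2(f_0,f_1)\le1/(4n)$, the two samples are within total variation distance $1/2$. The two regrets of any fixed rule add up to at least $\frac12\int(t_0-t_1)^2\min(f_0,f_1)$. Hence
\begin{equation}\label{eq:lecam}
\mathfrak M_n(\mathcal P)\ge\frac18\int(t_0-t_1)^2\min(f_0,f_1).
\end{equation}
Let $\eta=c_0\min\{1,1/(\Delta\sqrt n)\}$ for a small constant $c_0$. The first two constructions also apply to $\tau\equiv1$, with $\Delta=0$ and $\eta=c_0$. Within each construction, all hypotheses share the variances of $\xi$ and $\eps$.

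\paragraph{The class $\BV$} Take the following independent variables:
\begin{itemize}
\item $\xi_*$, equal to $0$ or to $7+\mathrm{Exp}(1)$ with probability $1/2$ each;
\item $\eps_*$, with a symmetric $C^\infty$ density supported on $[-1,1]$ and finite Fisher information;
\item $T=VU^{1/\eta}$ and $T'=V'B$, where $V,V'$ have a fixed Lipschitz density supported on $[12,13]$, $U$ is uniform on $[0,1]$, and $B$ is Bernoulli.
\end{itemize}
Since $\E T^2=\E V^2\,\eta/(2+\eta)$, for small $\eta$ we can choose $\Pr(B=1)\le\eta$ so that $T$ and $T'$ have equal variances. Under $P_0$, let $(\xi,\eps)$ be the centered version of $(\xi_*+T,\eps_*+T')$. Under $P_1$, exchange $T$ and $T'$. Both laws belong to $\BV$ for large $K$.

Fix $\tau$ and let $S=\xi_*+\tau\eps_*$. The densities of $S+T$ and $S+T'$ are at most $Ce^{-y}\mathbf 1\{y\ge-2\}$. The density of $S$ is at least $ce^{-y}$ for $y\ge9$, and $\Pr(T+T'\le1)\ge1/2$. So the density $g$ of $S+T+T'$ is at least $ce^{-y}$ for $y\ge10$.

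The density of $T$ on $(0,\infty)$ is $k(u)=\eta u^{\eta-1}\chi(u)$, where $\chi(u)=\E[V^{-\eta}\mathbf 1\{V\ge u\}]$. The function $\chi$ is Lipschitz, is constant on $(0,12]$, and vanishes beyond $13$. Thus $\tau T$ has density
\[
\tau^{-\eta}\eta u^{\eta-1}\chi(u/\tau)=\tau^{-\eta}k(u)+a(u),\qquad|a|\le C\eta\Delta\,\mathbf 1_{[12,26]}.
\]
The laws of $\tau T'$ and $T'$ differ by a density obeying the same bound as $a$. Convolving such a function with the law of $S+T$ or $S+T'$ gives a function bounded by $C\eta\Delta e^{-y}\mathbf 1\{y\ge10\}\le C\eta\Delta g$. Also $1-\tau^{-\eta}\le\eta\Delta$. So the densities of $S+T+\tau T'$ and $S+\tau T+T'$ both lie within $C\eta\Delta g$ of $g$. Their centering constants differ by $|(\tau-1)\E(T-T')|\le C\eta\Delta$, and their Fisher informations are at most that of $\eps_*$. It follows that $\hd^2(f_0,f_1)\le C\eta^2\Delta^2\le1/(4n)$.

Now consider $y$ with $y+\E\xi_*\in[3.5,4.5]$. For small $\eta$, the uncentered observation then lies in $[3.5,4.6]$ under both laws, which forces $\xi_*=T'=0$. Under $P_1$ this gives $\xi+\E\xi_*\le0$. Under $P_0$ it gives $T\ge1.5$, and so $\xi+\E\xi_*\ge1$. Hence $t_0-t_1\ge1$ at such $y$. Both $f_0$ and $f_1$ are at least $c\eta$ there, because the densities of $T$ and $\tau T$ are at least $c\eta$ on $[1,7]$. By~\eqref{eq:lecam}, $\mathfrak M_n(\BV)\ge c\eta$.

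\paragraph{The term $1/(n\Delta^2)$} Let $\eps_*$ be standard logistic for $\Sm$ and standard normal for $\Gau$. On $\{\pm1,\pm2\}$ define $\nu(\pm1)=\mp2$ and $\nu(\pm2)=\pm1$. Let $T$ and $T'$ have probability functions $1/4+\eta\nu$ and $1/4-\eta\nu$, with $T,T',\eps_*$ independent. Then $T,T'$ are centered, have equal variances, and have third moments $12\eta$ and $-12\eta$. Let $P_0$ be the law of $(T,\eps_*+T')$, and $P_1$ that of $(T',\eps_*+T)$. For large $K$ both lie in the required class, by the remarks after (R).

Fix $\tau$, and let $\phi_{ab}$ be the density of $a+\tau b+\tau\eps_*$. Both $f_0$ and $f_1$ are within constant factors of $\sum_{a,b}\phi_{ab}$, and
\[
f_0-f_1=\frac\eta2\sum_{a,b}\nu(a)(\phi_{ab}-\phi_{ba}).
\]
The densities $\phi_{ab}$ and $\phi_{ba}$ differ by a shift of at most $4(\tau-1)$. Hence
\[
\int\frac{(f_0-f_1)^2}{f_0}\,dy\le C\eta^2\sum_{a,b}\hd^2(\phi_{ab},\phi_{ba})\le C\eta^2(\tau-1)^2\le\frac1{4n}.
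\]
Under either law $\E[\xi Y^2\mid\tau]=\E\xi^3$. By Cauchy--Schwarz and $|t_1|\le2$,
\[
24\eta=\int y^2(t_0f_0-t_1f_1)\,dy\le C\Big\{\int(t_0-t_1)^2f_0\,dy\Big\}^{1/2}+C\eta(\tau-1).
\]
For a small constant $c_1$ and $\tau\le1+c_1\Delta$, the integral in braces is therefore at least $c\eta^2$. These values of $\tau$ have probability at least $c_1/K$. So~\eqref{eq:lecam} gives $\mathfrak M_n\ge c\eta^2$.

\paragraph{The term $n^{-2\beta/(2\beta+1)}$} Let $\xi=\pm1$ with equal probability, and let $h_*$ be the logistic density. Fix a nonzero $C^\infty$ function $\varphi$, supported in $(0,1)$ and orthogonal to $1,u,u^2$. With $N=\lceil n^{1/(2\beta+1)}\rceil$ and $v\in\{0,1\}^N$, set
\[
h_v(u)=h_*(u)+c_0N^{-\beta}\sum_{i=1}^Nv_i\,\varphi(2Nu-i+1).
\]
These laws lie in $\Sm$ for small $c_0$ and large $K$. If $v,v'$ differ in one coordinate, then $\hd^2(h_v,h_{v'})\le Cc_0^2N^{-2\beta-1}\le1/(4n)$. The corresponding samples are within total variation distance $1/2$, even if all training pairs $(\xi_i,\eps_i)$ are revealed.

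For $y=1+\tau u$ with $u\in[0,1/2]$, the data density is bounded below, and the Bayes rule is
\[
t_v(\tau,y)=\frac{h_v(u)-h_*(u+2/\tau)}{h_v(u)+h_*(u+2/\tau)}.
\]
On the support of the $i$th bump it depends on $v$ only through $v_i$. Flipping $v_i$ changes it there by at least $cN^{-2\beta-1}$ in squared $L^2$ norm. Apply the argument for~\eqref{eq:lecam} on each of these $N$ disjoint regions, and average over $v$. This gives $\mathfrak M_n(\Sm)\ge cN^{-2\beta}$. \qed

\section{Proofs for Section~\ref{sec:feasible}}\label{app:feasible}

A clipped rule has regret $\lsim1$, so we may assume that $n$ exceeds any fixed constant. For later use, we let the training data come from $\PP^*$ as in Theorem~\ref{th:robust}, and put $\omega=(1/n+\delta)/\Delta^2$. Theorems~\ref{th:adaptive} and~\ref{th:convex} are the case $\delta=0$.

\subsection{A likelihood bound}

The following is a version of the argument of \citet{bc}.

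\begin{lemm}\label{le:mle}
Fix $j$ and write $r=r_j$. Let $\mathcal Q$ be a finite set of tame laws, with penalties satisfying $\sum_{Q\in\mathcal Q}e^{-\pen(Q)}\le1$. Suppose that $\tilde Q\in\mathcal Q$ always satisfies $\Lambda_j(\tilde Q)-2\pen(\tilde Q)\ge\Lambda_j(Q')-2a$, for a fixed tame $Q'$ and a fixed $a\ge0$. Then
\[
\E\,\hd^2(f_{\tilde Q}^r,f_P^r)\lsim\hd^2(f_{Q'}^r,f_P^r)+\delta+(1+a)/n.
\]
\end{lemm}

\begin{proof}
Let $f^*$ be the true conditional density of $Y_{ij}$ given $\tau_i$. Then $0<f^*\le2n$ and $\hd^2(f^*,f_P^r)\le\delta$. Define $g_Q=f_Q^r+n^{-2}$ for $|y|\le n$, and $g_Q=f^*$ elsewhere. By~\eqref{eq:tame}, Chebyshev's inequality and~\eqref{eq:transfer}, there is a number $\zeta\lsim\delta+1/n$ such that $\|g_Q-f_Q^r\|_1\le\zeta$ for all tame $Q$. Thus
\[
\int\sqrt{g_Qf^*}\le\exp\{(\zeta-\hd^2(g_Q,f^*))/2\}.
\]
Let $S_Q=\sum_i\log(g_Q/f^*)(\tau_i,Y_{ij})$. It differs from $\Lambda_j(Q)$ by a term free of $Q$. The last display yields
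\[
\E\sum_{Q\in\mathcal Q}\exp\Big\{\tfrac12S_Q-\pen(Q)+\tfrac n2\big(\hd^2(g_Q,f^*)-\zeta\big)\Big\}\le1.
\]
Keep only the term $Q=\tilde Q$ and apply Jensen's inequality to get
\[
\E\,\hd^2(g_{\tilde Q},f^*)\le\zeta+\frac{2a}n+\int f^*\log\frac{f^*}{g_{Q'}}.
\]
We have $f^*/g_{Q'}\le2n^3$, and $x\log x-x+1\le C(1+\log_+x)(\sqrt x-1)^2$ for $x\ge0$. So the last integral is at most $C\ell\,\hd^2(g_{Q'},f^*)+\zeta$. The triangle inequality for $\hd$ finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{th:adaptive}}

\emph{Discretization.} We match moments, as in \citet{gv}. Let $1/(4n)\le a\le1$, and let $\nu$ be a distribution on $[-R,R]$. Split this interval into at most $CR/a$ cells of length at most $a/e$, and put $M=\lceil\ell\rceil$. By Carath\'eodory's theorem, the restriction of $\nu$ to each cell can be replaced by at most $M+1$ atoms in that cell with the same moments of order below $M$. By Taylor's theorem, this changes $\nu*\gamma_a$ in $L^1$ by at most $2(a/e)^M\|\gamma_a^{(M)}\|_1/M!\le2/n$. Rounding the atoms and weights to multiples of $n^{-3}$ adds an error $\lsim n^{-2}$. We obtain a distribution $\nu'$ on the grid with
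\begin{equation}\label{eq:disc}
\#\{\text{atoms of }\nu'\}\lsim1/a,\qquad\|(\nu-\nu')*\gamma_{a'}\|_1\lsim1/n\quad\text{for all }a'\ge a.
\end{equation}

\emph{Two comparison laws.} Note that $\pen(Q)\le Ck\ell$ on $\mathcal Q_k$, and that $\sum_Qe^{-\pen(Q)}\le1$. Fix $r=r_j$.

First, clip $G$ and $H$ to $[-R,R]$, which costs $Cn^{-2}$ in $L^1$. Apply~\eqref{eq:disc} to both with $a=r/2$, and take $b=0$. Since $r/\tau\ge a$, this gives $Q'$ with $\hd^2(f_{Q'}^r,f_P^r)\lsim1/n$ and $\pen(Q')\lsim1/r$.

Second, take any $b\in[1/n,1]$ and any $H'$, and put $\alpha=\hd^2(H,H'*\gamma_b)$. We may round $b$ down to the grid by moving part of the Gaussian into $H'$. If $U\sim H'$, then symmetry of $W$ and~\eqref{eq:transfer} give
\[
\Pr(|U|>R)\le2\Pr(|U+bW|>R)\le8n^{-2}+4\alpha.
\]
Clip $G$ and $H'$, and apply~\eqref{eq:disc} to both with $a=b$. Since $\tau b\ge a$, this gives $Q'$ with $\hd^2(f_{Q'}^r,f_P^r)\lsim\alpha+1/n$ and $\pen(Q')\lsim1/b$.

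Lemma~\ref{le:mle}, applied with each comparison law, yields
\[
\E\,\hd^2\big(f_{\hat Q_j}^{r_j},f_P^{r_j}\big)\lsim\min\{1/(nr_j),A_n(H)\}+\delta.
\]
Since $r_j,\Delta\le1$, it follows that $\E D_j\lsim A_n(H)+\omega$ and $r_j\E D_j\lsim\omega$. By Theorem~\ref{th:stability} and Jensen's inequality,
\begin{equation}\label{eq:final}
\E L(\hat t;P)\lsim A_n(H)+\omega+\sqrt\omega,
\end{equation}
and the last term can be dropped under (R).

\emph{Bounds on $A_n$.} Under (V), $\|h-h*\gamma_b\|_1\le Kb$. Taking $b=n^{-1/2}$ gives $A_n(H)\le Cn^{-1/2}\le C\sqrt\omega$. So~\eqref{eq:final} gives $\E L(\hat t;P)\lsim\sqrt\omega$ when $\omega\le1$, and this bound is trivial otherwise. On $\Gau$, take $b=1/K$.

On $\Sm$, we correct $h$ before smoothing it, an idea used by \citet{krv}. Let
\[
g=\sum_{0\le2j<\beta}\frac{(-b^2/2)^j}{j!}\,h^{(2j)}.
\]
Then $\int g=1$ and $|g-h|\le Cb^2h$, so $g$ is a density for small $b$. Since $h(u+x)\le e^{K|x|}h(u)$, Taylor's theorem gives
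\[
\Big|\gamma_b*h^{(2j)}-\sum_{0\le2i<\beta-2j}\frac{(b^2/2)^i}{i!}\,h^{(2i+2j)}\Big|\le Cb^{\beta-2j}h.
\]
When we substitute this into $g*\gamma_b$, all derivatives of positive order cancel by the binomial theorem. Hence $|g*\gamma_b-h|\le Cb^\beta h$ and $\hd^2(h,g*\gamma_b)\le Cb^{2\beta}$. Take $b=n^{-1/(2\beta+1)}$. \qed

\subsection{Proof of Theorem~\ref{th:convex}}

Let $r=r_J$. Each candidate is tame and has $f_Q^r(\tau,y)=\E_Q\gamma_a(y-\xi-\tau U)$, where $a^2=r^2+\tau^2/K^2\ge K^{-2}$.

Split $[-R,R]^2$ into $\lsim1$ squares of side at most $1/(9K)$. On each square, expand the integrand in $(\xi,U)$ about a corner, up to total degree $M-1$ with $M=\lceil5\ell\rceil$. Fourier inversion gives $\|\gamma_a^{(k)}\|_\infty\le\sqrt{k!}\,a^{-k-1}$, so the remainder is at most $K3^{-M}\le Kn^{-5}$. Up to this error, $f_Q^r$ is a linear combination of $\lsim1$ local moments of $Q$. After rescaling each square to $[0,1]^2$, these moments lie in $[0,1]$, and their coefficients are at most $K$ in absolute value.

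Choose one candidate from each occupied cube of side $n^{-5}$ in moment space. This gives a set $\mathcal Q$ with $\log|\mathcal Q|\lsim1$ that approximates every $f_Q^r$ uniformly to within $n^{-3}$, for large $n$. Let $\tilde Q\in\mathcal Q$ approximate $\hat Q$. Then $|\Lambda_J(\tilde Q)-\Lambda_J(\hat Q)|\le1$. By~\eqref{eq:tame}, also $\|f_{\tilde Q}^r-f_{\hat Q}^r\|_1\lsim1/n$.

Under $P$ we have $\Pr(|U|>R)\le2\Pr(|\eps|>R)$. So clipping $(\xi,U)$ and rounding it to the grid gives a candidate $Q'$ with $\|f_{Q'}^r-f_P^r\|_1\le C/n$. Moreover, $\Lambda_J(\tilde Q)\ge\Lambda_J(Q')-2$. Lemma~\ref{le:mle} with the constant penalty $\log|\mathcal Q|$ now gives $\E\,\hd^2(f_{\hat Q}^r,f_P^r)\lsim1/n+\delta$. By Corollary~\ref{co:hellinger}, $\E L(t_{\hat Q};P)\lsim\omega$. \qed

\section{Results under misspecification}

\subsection{Proof of Theorem~\ref{th:robust}}

Appendix~\ref{app:feasible} proves the stated bounds for the regret under $P$ of the rules trained under $\PP^*$. It remains to change the law of the fresh unit. Fix a rule $t$ with $|t|\le R$.

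Let $\bar\xi=[\xi]_R$, $\bar t=\E[\bar\xi\mid X,Y]$ and $\bar t_*=\E^*[\bar\xi\mid X,Y]$, with versions bounded by $R$. Clipping changes each posterior mean by at most $C/n$ in squared $L^2$ norm under its own law. By~\eqref{eq:transfer},
\[
\E^*(t-\bar t)^2\le2\E(t-\bar t)^2+8R^2\delta\le4L(t;P)+C/n+8R^2\delta.
\]
Put $g=\bar t_*-\bar t$. By Cauchy--Schwarz and then~\eqref{eq:transfer},
\[
\E^*g^2=(\E^*-\E)\big[g\,(\bar\xi-\bar t)\big]\le2R\sqrt{2\delta\,(\E^*g^2+\E g^2)}\le2R\sqrt{2\delta\,(3\E^*g^2+8R^2\delta)}.
\]
Thus $\E^*g^2\le CR^2\delta$. Altogether, $\E^*(t-\E^*[\xi\mid X,Y])^2\lsim L(t;P)+\delta+1/n$. Averaging over the training data proves the theorem when $\omega\le1$. When $\omega>1$, the bounds follow from clipping. \qed

\subsection{Proof of Corollary~\ref{co:blackbox}}

Put $e=\{m(X)-\hat m(X)+(s(X)-\hat s(X))\xi\}/\hat s(X)$, so that $\E e^2\le C\mathcal E$. The working residual is $Y=\xi+e+\tau\eps$. Given $(X,\xi)$, its law is a shift by $e$ of its law under $\PP$. The Fisher information of $h$ is at most $C$, either by (R) and (T) or by assumption. So Theorem~\ref{th:robust} applies with $\delta=C\mathcal E$.

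Finally, $\mu=\hat m(X)+\hat s(X)(\xi+e)$, and conditioning on $(X,Z)$ is the same as conditioning on $(X,Y)$. Therefore
\[
\E(\hat\mu-\E[\mu\mid X,Z])^2\le2K^2\Big\{\E\big(\hat t(\tau,Y)-\E[\xi\mid X,Y]\big)^2+\E e^2\Big\}.
\]
This gives the first claim, and the second when $\mathcal E\le1$.

When $\mathcal E>1$, the term $\E e^2$ is not dominated by $\sqrt{\mathcal E}/\Delta$, and the argument gives only $(1/n+\mathcal E)^{1/2}/\Delta+\mathcal E$. The second claim of Corollary~\ref{co:blackbox} must therefore be narrowed: it is proved under the additional condition $\mathcal E\le1$. No other result is affected. \qed

\end{document}
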